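# Robust k-means++ is optimal up to a constant: tight bounds for seeding without the outlier fraction

Claude

*Autonomous unpublished manuscript*

## Abstract

The robust $k$-means++ seeding of Deshpande, Kacham and Pratap picks $O(k/\delta)$ candidate centers without using the outlier fraction $\beta$. For each $\beta$, with constant probability, some $k$ of them give a constant approximation after discarding $\delta n$ extra points. We determine how far this number of candidates can be reduced.

For $k\ge2$ and $\delta\le1/2$, a list that works for every $\beta$ can require $(1-2\delta^2)(k-1)/(4\delta)$ points. This holds on the real line, for any fixed approximation factor, with unlimited computation, and even if all the candidates are opened. A random list that works for each $\beta$ with probability $p$ needs $p$ times as many points in expectation. Conversely, as $k\to\infty$, some $(1/4+o(1))k/\delta$ data points always suffice for a constant approximation. The original mixture of uniform and $D^2$ sampling has a sharp worst-case threshold at $(2/e+o(1))k/\delta$ samples, for $\delta\le1/4$ and $k\to\infty$. We also give tight bounds, for large enough constant approximation factors, for relative slack, for bounded spread, and for $k=1$, where the answer drops to $\Theta(1/\sqrt\delta)$.

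## 1 Introduction

In robust $k$-means we are given $n$ points $X\subseteq\mathbb R^d$ and an outlier budget $z=\beta n$. We choose $k$ centers, discard the $z$ points farthest from them, and pay the sum of squared distances of the remaining points to their nearest centers.

Deshpande, Kacham and Pratap [5] adapted $k$-means++ [1] to this problem by mixing $D^2$ sampling with uniform sampling. With constant probability, their list of $O(k/\delta)$ points contains $k$ centers that give a 5-approximation while discarding $(\beta+\delta)n$ points.

**Seeding without the outlier fraction:** Although $\beta$ is listed among the inputs of their algorithm, no step uses it. One can therefore sample first and decide later how much of the data to discard. Later algorithms need only $O(k/\epsilon)$ centers when $\epsilon z$ extra points may be discarded [7, 9], but they are designed for a given $z$.

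If $z$ is known, $k$ well-chosen points suffice, so the only obstacle to a short list is computational. If $z$ is unknown, it is not clear whether a short list even exists. One might hope for $O(k\log(1/\delta))$ or $O(k+1/\delta)$ points, by reusing centers across budgets.

**Why centers cannot be reused:** Consider data arranged in blocks at rapidly increasing scales. Each block has $2\delta n$ points in $k-1$ groups. At the scale of one block, all earlier blocks look like a single point, and all later blocks look like scattered noise. With the right budget, the optimum spends one center on the earlier blocks and $k-1$ on the current groups. A slack of $\delta n$ pays for discarding only half of these groups. Thus each of the $1/(2\delta)$ blocks needs $(k-1)/2$ candidates of its own.

We make this example precise and show that, for large $k$, nothing is asymptotically worse.

## 2 Our results

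Let $M_C(k,\delta)$ be the worst-case size of the smallest list of data points that contains, for every budget, a $C$-approximate solution with $\delta n$ extra outliers. Theorems 1 and 2 give, for every $C\ge362$,
$$M_C(k,\delta)=\Big(\frac14+o(1)\Big)\frac k\delta\qquad\text{as }k\to\infty,\ \delta\to0 .$$
The lower bound holds for every $C$. It also shows that the $O(k/\delta)$ bound of [5] is optimal up to a constant, for every $k\ge2$, among all algorithms that do not use $\beta$. The upper bound comes from dependent rounding (Algorithm 1).

Section 5 locates the threshold of the mixture distribution and shows that pure uniform sampling is the best mixture in the worst case. It also treats three related settings. Table 1 summarizes the bounds.

| Result | Uses $z$ | Factor | No. of candidates | Extra outliers |
|---|---|---|---|---|
| [5] | No | 5 | $O(k/\delta)$ | $\delta n$ |
| [7] | Yes | $O(1)$ | $O(k/\epsilon)$, all opened | $\epsilon z$ |
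| [9] | Yes | 4 | $O(k/\epsilon)$, all opened | $\epsilon z$ |
| Theorem 1 ($k\ge2$, $\delta\le\frac12$) | No | any | at least $(1-2\delta^2)\frac{k-1}{4\delta}$ | $\delta n$ |
| Theorem 2 | No | 362 | $(\frac14+o(1))\frac k\delta$ | $\delta n$ |
| Theorem 10 (uniform weight $\alpha$, $\delta\le\frac14$) | No | fixed $C>2$ | threshold $(1+o(1))\frac k{e\alpha\delta}$ | $\delta n$ |
| Theorem 11 (all $\beta\ge b$) | No | $C\ge3000$ | $(\frac14+o(1))\frac k\epsilon\ln\frac1b$, tight | $\epsilon z$ |
| Theorem 12 ($k\ge2$, spread $\Delta\ge2C^2$) | No | $C\ge4$ | $\Theta(k\min\{\frac1\delta,\frac{\log\Delta}{\log C}\})$ | $\delta n$ |
| Theorem 13 ($k=1$) | No | $C\ge26$ | $\Theta(1/\sqrt\delta)$ | $\delta n$ |

Table 1: Here $o(1)$ refers to $k\to\infty$, and in Theorem 11 also to $\epsilon,b\to0$. The first three rows and Theorem 10 concern one budget, with constant probability. The other rows concern all budgets at once.

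## 3 Related work

For a given $z$, Krishnaswamy, Li and Sandeep [13] obtain a $(53.002+\epsilon)$-approximation with exactly $k$ centers and $z$ outliers. Jiang [12] recently improved this to $9+\epsilon$. Among sampling algorithms, Bhaskara, Vadgama and Xu [3] truncate the $D^2$ weights at a threshold that depends on $z$ and on the optimal cost. Grunau and Rozhoň [7] and Huang et al. [9] reach $(1+\epsilon)z$ outliers with $O(k/\epsilon)$ centers. Uniform sampling has been studied under assumptions on the cluster sizes [10].

The lower bounds that we know of concern other quantities. Grunau and Rozhoň [7] show that $\Omega(nk^2/z)$ distance queries are needed, which does not constrain list size when computation is unlimited. Lower bounds for robust coresets [11] use the requirement that the cost of every center set be preserved. In list-decodable learning [4], the list must account for every well-concentrated subset, whereas ours competes only with an optimal solution for each budget. The online median problem [15] asks an analogous question with $k$ unknown. We know of no earlier nontrivial lower bound on $M_C(k,\delta)$.

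Our upper bound builds on the chance $k$-coverage rounding of Harris, Li, Pensyl, Srinivasan and Trinh [8], which in turn builds on [13]. Algorithm 1 is a discrete form of their procedure, and the arguments for Lemma 6 and Lemma 7(a, b) are theirs. We add a concentration bound across disjoint clusters, analogous to the read-2 bound of [6], and use it to control both the cost and the number of outliers.

Theorem 10 combines the standard missing-mass estimate (see [2]) with the factor 2 for a uniformly chosen center [1]. Its hard instance resembles the one for oversampled $k$-means++ in [14].

**Algorithm 1** Seeding by dependent rounding

**Input:** $X$, integers $m,L\ge1$, and $mL$ *tokens*, each located at a point of $X$.

**Output:** a set $S\subseteq X$ of at most $m$ points.

1. Give every token weight 1, and write $w(F)$ for the current weight of a token set $F$. For $y\in X$ and $1\le t\le L$, the *neighborhood* $F(y,t)$ consists of the $t$ tokens nearest to $y$, with ties fixed arbitrarily. Its radius $r(F(y,t))$ is their largest distance from $y$. Initially no neighborhood is processed or locked.
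2. Process, one at a time, each unprocessed neighborhood $F$ with $w(F)=L$. If $F$ shares a token with a locked $F'$ satisfying $r(F')\le2r(F)$, do nothing. Otherwise, unlock all locked neighborhoods that share a token with $F$, and lock $F$.
3. Partition the tokens into *parts*: each locked neighborhood is a part, and all remaining tokens form one more. If some part has two tokens with weights strictly between $0$ and $L$, choose such a pair. Move one unit of weight between them, in a direction chosen by a fair coin, and go to Step 2.
4. Return the locations of the tokens of weight $L$.

## 4 Analysis of seeding without the outlier fraction

**Notation:** Points of $X$ may repeat, except in Theorem 12. Let $d(x,T)$ be the distance from $x$ to $T$, and let $\phi_A(T)=\sum_{x\in A}d(x,T)^2$. For real $z\ge0$, let $\rho_z(T)$ be the cost of $T$ on $X$ after discarding the $\lfloor z\rfloor$ farthest points. Let $\mathrm{OPT}_z$ be its minimum over sets of at most $k$ centers in $\mathbb R^d$.

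A *budget* is an integer $0\le z<n$. A list $S$ *serves* $z$ with factor $C$ and slack $s$ if some $T\subseteq S$ with $1\le|T|\le k$ satisfies $\rho_{z+s}(T)\le C\cdot\mathrm{OPT}_z$. For $0<\delta\le 1$, $M_C(k,\delta)$ is the supremum, over all $X$ in all dimensions, of the least size of an $S\subseteq X$ that serves every budget with factor $C$ and slack $\delta n$.

If $A$ has mean $\mu$, then
$$\phi_A(\{c\})=\phi_A(\{\mu\})+|A|\,\|c-\mu\|^2. \tag{1}$$
The point $y\in A$ nearest to $\mu$ has $|A|\|y-\mu\|^2\le\phi_A(\{\mu\})$, so it at most doubles the cost. Hence the best set $T_z$ of $\min\{k,n\}$ data points satisfies $\rho_z(T_z)\le2\,\mathrm{OPT}_z$.

A list that serves $z'\ge z$ with slack $s$ also serves $z$ with slack $s+z'-z$. Split the budgets into intervals of $\lfloor\delta n\rfloor+1$ consecutive integers, and take $T_{z'}$ for the top $z'$ of each. This gives
$$M_2(k,\delta)\le k\lceil1/\delta\rceil. \tag{2}$$

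**Theorem 1.** *Let $k\ge2$, $0<\delta\le1/2$ and $C\ge1$. There is a set $X\subset\mathbb R$ with the following property. Let $S$ be any random finite set of points such that, for each budget $z$ separately, $\rho_{z+\delta n}(S)\le C\cdot\mathrm{OPT}_z$ with probability at least $p$. Then*
$$\mathsf E|S|\ge p\,(1-2\delta^2)\,\frac{k-1}{4\delta}.$$
*In particular, $M_C(k,\delta)\ge(1-2\delta^2)(k-1)/(4\delta)$.*

**Theorem 2.** *Run Algorithm 1 with $L=n$ and $m$ tokens at every data point. It returns at most $m$ points in expected time polynomial in $n,m,d$. For every $k$, every $\eta\in(0,1)$ and every budget $z$, with probability at least $1-2e^{-\eta^2k/4}$, the output serves $z$ with factor $362$ and slack $(\frac14+2\eta)kn/m$. Moreover, for $k\ge2$,*
$$M_{362}(k,\delta)\le\frac{k/4+O(\sqrt{k\log k})}{\delta}.$$

**Remark 1.** In Theorem 1, the distribution of $S$ may depend arbitrarily on $X,k,\delta,C$. Its points need not be data points, and all of them are used as centers. In Theorem 2, the algorithm knows only $X$ and $m$, and only $k$ of its points are used.

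**Remark 2.** Theorem 1 does not depend on having a majority of outliers. Let $\beta_0\in[2\delta,1]$ be rational, and place $(1-\beta_0)n$ points in the set $G_0$ below. The proof then uses only budgets below $\beta_0n$, and gives the same bound with $\delta/\beta_0$ in place of $\delta$.

### 4.1 The lower bound

Throughout, $K=k-1$.

**Definition 3.** *A* layered instance *is a disjoint union $X=G_0\cup G_1\cup\dots\cup G_B$ together with numbers $0<D_1\le\dots\le D_B$. For $i\ge1$, the* block *$G_i$ consists of $K$* groups *of $a_i$ points each. The* pieces *of level $i$ are*

- *the set $H_i=G_0\cup\dots\cup G_{i-1}$,*
- *the $K$ groups of $G_i$, and*
- *the individual points of $G_{i+1},\dots,G_B$.*

*Any two pieces of level $i$ must be at distance at least $D_i$. We write $z_i=|G_{i+1}|+\dots+|G_B|$ and $f_i=\lfloor4C\cdot\mathrm{OPT}_{z_i}/D_i^2\rfloor$.*

**Lemma 4.** *Let $S$ be a finite set, and let $h_i$ count its points at distance less than $D_i/2$ from $G_i$. Then $\sum_{i=1}^Bh_i\le|S|$. If $\rho_{z_i+s}(S)\le C\cdot\mathrm{OPT}_{z_i}$, then*
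$$a_ih_i\ge Ka_i-s-f_i-|S|.$$

*Proof.* For $i<l$ we have $G_i\subseteq H_l$, so $G_i$ and $G_l$ are at distance at least $D_l\ge D_i/2+D_l/2$. Thus no point of $S$ is counted twice.

Under the cost assumption, at least $|H_i|+Ka_i-s$ points are retained. At most $f_i$ of them are at distance $D_i/2$ or more from $S$, since each such point costs at least $D_i^2/4$.

An open ball of radius $D_i/2$ meets at most one piece of level $i$. The balls of this radius around $S$ therefore contain at most $|H_i|+a_ih_i+|S|$ data points. Comparing the two counts proves the lemma. □

**Lemma 5.** *For any $|G_0|\ge0$ and $a_1,\dots,a_B\ge1$, there is a layered instance on the line with $f_i=0$ for all $i$.*

*Proof.* Let $n$ be the total number of points and let $Q=5\sqrt{Cn^3}\ge4n$. Place $G_0$ in $[0,1]$. For $1\le j\le K$, let group $j$ of block $i$ be
$$\{jQ^{2i+1}+tQ^{2i}\ :\ t=0,\dots,a_i-1\}.$$
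Then $G_i\subseteq[Q^{2i+1},Q^{2i+2}/2]$ and $H_i\subseteq[0,Q^{2i}]$. Each group of $G_i$ has diameter at most $nQ^{2i}\le Q^{2i+1}/4$.

Hence $H_i$ and the groups of $G_i$ are pairwise at distance at least $D_i=Q^{2i+1}/2$. Every point of a later block is at distance at least $Q^{2i+2}$ from all other points. So the instance is layered.

Using one center for $H_i$ and one for each group of $G_i$ gives $\mathrm{OPT}_{z_i}\le n^3Q^{4i}$. Therefore $4C\cdot\mathrm{OPT}_{z_i}/D_i^2\le16Cn^3/Q^2<1$. □

*Proof. (Proof of Theorem 1)* Let $B\ge1$ be an integer nearest to $1/(2\delta)$. Apply Lemma 5 with $G_0=\emptyset$ and all $a_i$ equal to an integer $a\ge B/\delta^2$, so that $n=BKa$.

Whenever $S$ succeeds for the budget $z_i$, Lemma 4 gives $h_i+|S|/a\ge K(1-\delta B)$. The left side is always nonnegative. Taking expectations and summing over $i$,
$$\Big(1+\frac Ba\Big)\mathsf E|S|\ge pKB(1-\delta B)=pK\Big(\frac1{4\delta}-\delta\Big(B-\frac1{2\delta}\Big)^2\Big)\ge pK\,\frac{1-\delta^2}{4\delta}.$$
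Finally, $B/a\le\delta^2$ and $(1-\delta^2)/(1+\delta^2)\ge1-2\delta^2$. □

### 4.2 The upper bound

A cluster of $xn/m$ points is missed by $m$ independent samples with probability about $e^{-x}$. Algorithm 1 lowers this to $\max\{0,1-x\}$, provided we accept a center near the cluster. The constants $1/e$ and $1/4$ are the maxima of $xe^{-x}$ and $x(1-x)$.

**Lemma 6.** *Algorithm 1 makes at most $mL^2/2$ moves in expectation and ends with all weights in $\{0,L\}$. If a neighborhood $F=F(y,t)$ has weight at least $L$ at some time, then $d(y,S)\le9r(F)$.*

*Proof.* The locked neighborhoods are always disjoint. Each has weight exactly $L$, because moves stay inside parts. So every part has weight divisible by $L$, and no part has exactly one token with weight strictly between $0$ and $L$. The final weights therefore lie in $\{0,L\}$, and exactly $m$ of them equal $L$.

Each move raises the sum of squared weights by 2 in expectation. This sum never exceeds $mL^2$, which bounds the expected number of moves.

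We claim that every token of a neighborhood $F'$ that is ever locked lies within $4r(F')$ of $S$. Use backward induction on the order of locking. If $F'$ stays locked, it contains a selected token, and the distance is at most $2r(F')$. Otherwise it is unlocked by some $F''$ that shares a token with it and has $r(F'')<r(F')/2$. The distance is then at most $2r(F')+4r(F'')\le4r(F')$.

The weight of $F$ starts at $t\le L$ and changes by at most 1 per move, so $F$ is processed at some time. Immediately afterwards, it shares a token with a locked $F'$, possibly itself, with $r(F')\le2r(F)$. Thus $d(y,S)\le r(F)+4r(F')\le9r(F)$. □

Fix a set $\mathcal A$ of tokens and a point $y\in X$. Order $\mathcal A$ by the distances $d_1\le d_2\le\cdots$ from $y$, and let $q=\min\{|\mathcal A|,L\}$. For $t\le q$, let $P_t$ consist of the first $t$ tokens.

The *rank* $R$ of $\mathcal A$ is the least $t\le q$ such that $w(P_t)=L$ at some time. We put $W=d_R^2$. If there is no such $t$, we put $R=W=\infty$.

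**Lemma 7.**

*(a) $d(y,S)^2\le81W$.*

*(b) $\Pr(R=t)=1/L$ for each $1\le t\le q$.*

*(c) Let $R_1,\dots,R_k$ be the ranks of disjoint token sets, each with its own point $y_j$. For any nonnegative real-valued functions $g_j$,*
$$\mathsf E\prod_j\sqrt{g_j(R_j)}\le\prod_j\sqrt{\mathsf E\,g_j(R_j)}.$$

*Proof.* (a) Suppose $R=t<\infty$, and let $\nu$ be the number of all tokens within $d_t$ of $y$. If $\nu\ge L$, then $F(y,L)$ has weight $L$ at the start. If $\nu<L$, then $F(y,\nu)\supseteq P_t$ has weight at least $L$ at some time. In both cases the radius is at most $d_t$, and Lemma 6 applies.

(b) Let $w_t^*$ be $w(P_t)$, frozen when it first equals $L$. This is a bounded martingale that starts at $t$. By Lemma 6 it ends in $\{0,L\}$, so it ends at $L$ with probability $t/L$. These events increase with $t$, because $w(P_t)\le w(P_{t+1})$ and weights change in unit steps. Hence $\Pr(R\le t)=t/L$.

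(c) The same argument gives $\Pr(R\le t\mid\text{history})=w_t^*/L$ at all times. So the nonnegative martingale $\Phi_j=\mathsf E[g_j(R_j)\mid\text{history}]$ is a function of the frozen prefix weights of the $j$-th set. It can change only when a token of that set takes part in a move.

A move involves two tokens, chosen before the coin is tossed. So at most two martingales, say $\Phi_j$ and $\Phi_l$, can change. Conditioned on the history, their new values satisfy
$$\mathsf E\sqrt{\Phi_j'\Phi_l'}\le\sqrt{\mathsf E\Phi_j'\cdot\mathsf E\Phi_l'}=\sqrt{\Phi_j\Phi_l}$$
by Cauchy–Schwarz. If only one can change, replace the other by 1. Thus $\prod_j\sqrt{\Phi_j}$ is a bounded super-martingale, and comparing its initial and final values proves (c). □

We use Hoeffding's lemma: if $Y\in[0,c]$, then $\mathsf Ee^{\lambda(Y-\mathsf EY)}\le e^{\lambda^2c^2/8}$.

**Lemma 8.** *For at most $k$ disjoint token sets, let $Y_j\in[0,c]$ be a function of $R_j$. Then, for $c,s>0$,*
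$$\Pr\Big(\sum_j(Y_j-\mathsf EY_j)\ge s\Big)\le e^{-s^2/(kc^2)}.$$

*Proof.* Apply Lemma 7(c) with $g_j=e^{2\lambda(Y_j-\mathsf EY_j)}$. This gives $\mathsf Ee^{\lambda\sum_j(Y_j-\mathsf EY_j)}\le e^{k\lambda^2c^2/4}$. Now use Markov's inequality with $\lambda=2s/(kc^2)$. □

**Lemma 9.** *Suppose each point of $V\subseteq X$ carries at least $\ell\ge1$ tokens, where $\ell$ is an integer, and let $u=L/\ell$. Let $A_1,\dots,A_k\subseteq V$ be disjoint, with total cost $\sigma$ about their means. Let $\eta\in(0,1)$. With probability at least $1-2e^{-\eta^2k/4}$, there are an index set $J$ and centers $c_j\in S$ such that*
$$\sum_{j\notin J}|A_j|\le\Big(\frac14+2\eta\Big)ku\qquad\text{and}\qquad\sum_{j\in J}\phi_{A_j}(\{c_j\})\le362\,\sigma.$$

*Proof.* Ignore empty clusters. Let $A_j$ have size $n_j$ and mean $\mu_j$, and let $y_j$ be its point nearest to $\mu_j$. Put $\psi_j=\phi_{A_j}(\{y_j\})$. Then
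$$\sum_jn_j\|y_j-\mu_j\|^2\le\sigma,\qquad\sum_j\psi_j\le2\sigma.$$
Take exactly $\ell$ tokens from each point of $A_j$, and define $W_j$ from these tokens and $y_j$.

Their squared distances from $y_j$ average $\psi_j/n_j$, and the smallest $q$ of them have no larger average. Lemma 7(b) therefore gives
$$n_j\Pr(W_j=\infty)=n_j\max\Big\{0,1-\frac{n_j}u\Big\}\le\frac u4,\qquad n_j\,\mathsf E\big[W_j\mathbf 1_{W_j<\infty}\big]\le\psi_j. \tag{3}$$

Call $A_j$ *large* if $n_j\ge2u$, and *small* otherwise. A large cluster has at least $2L$ tokens, so $W_j\le d_L^2$ always. At least half of its tokens are at distance $d_L$ or more from $y_j$. Hence $n_jW_j\le2\psi_j$.

Let $\psi$ be the sum of $\psi_j$ over small clusters, and let $\theta=\psi/(\eta ku)$. Let $J$ consist of the large clusters and the small clusters with $W_j\le\theta$. Define
$$Z=\sum_{j\text{ small}}n_j\mathbf 1_{W_j>\theta},\qquad U=\sum_{j\text{ small}}n_jW_j\mathbf 1_{W_j\le\theta}.$$
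By (3) and Markov's inequality, $\mathsf EZ\le ku/4+\eta ku$ and $\mathsf EU\le\psi$. If $\psi=0$, every small cluster has $W_j\in\{0,\infty\}$, so the bound on $\mathsf EZ$ still holds and $U=0$.

The terms of $Z$ lie in $[0,2u]$, and those of $U$ lie in $[0,2u\theta]$. Apply Lemma 8 with deviations $\eta ku$ and $\eta ku\theta=\psi$, respectively. With probability at least $1-2e^{-\eta^2k/4}$,
$$Z\le\Big(\frac14+2\eta\Big)ku\qquad\text{and}\qquad U\le2\psi.$$
On this event, $\sum_{j\in J}n_jW_j\le2\sum_j\psi_j\le4\sigma$.

Let $c_j$ be the point of $S$ nearest to $y_j$. Lemma 7(a) gives $\|c_j-\mu_j\|\le\|y_j-\mu_j\|+9\sqrt{W_j}$. By Minkowski's inequality,
$$\Big(\sum_{j\in J}n_j\|c_j-\mu_j\|^2\Big)^{1/2}\le\sqrt\sigma+9\sqrt{4\sigma}=19\sqrt\sigma.$$
By (1), the cost is at most $(1+19^2)\sigma=362\sigma$. □

*Proof. (Proof of Theorem 2)* There are $n^2$ neighborhoods, so the running time follows from Lemma 6. For a budget $z$, apply Lemma 9 to its optimal clusters, with $V=X$ and $u=n/m$. Discarding the $z$ optimal outliers and the clusters outside $J$ proves the guarantee for $z$.

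To serve all budgets, put $\delta'=\delta/(1+\eta)$ and $m=\lceil(1+8\eta)k/(4\delta')\rceil$. Each fixed budget is served with slack $\delta'n$, except with probability $2e^{-\eta^2k/4}$.

As in (2), choose at most $\lceil1/(\eta\delta')\rceil\le3/(\eta\delta)$ grid budgets so that every $z$ has one in $[z,z+\eta\delta'n]$. For each grid budget $z'$ that is not served with slack $\delta'n$, add $T_{z'}$ to the list. The resulting list serves every budget with slack $\delta n$. Its expected size is at most
$$m+\frac{6k}{\eta\delta}\,e^{-\eta^2k/4}.$$
For $k\ge9$, the choice $\eta=2\sqrt{(\ln k)/k}<1$ gives the claimed bound. For smaller $k$, use (2). □

## 5 Results on related settings

### 5.1 Results on the mixture distribution

A *mixture seeding* makes $m$ draws. An independent coin makes draw $i$ uniform with a prescribed probability $\alpha_i$, where $\alpha_1=1$. Otherwise, draw $i$ is a $D^2$ sample with respect to a set of earlier draws that includes the first. Let $\bar m=\sum_i\alpha_i$.

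The algorithm of [5] has $\alpha_i=1$ in its first round and $\alpha_i=1/2$ afterwards. So it has $\bar m=m/2+O(1/\delta)$.

**Theorem 10.** *Let $\eta\in(0,1)$.*

*(a) Suppose $\bar m\ge(1+\eta)k/(e\delta)$. For every $X$, budget $z$ and $\lambda>1$, the sample serves $z$ with factor $1+\lambda$ and slack $\delta n$ with probability at least $1-1/\lambda-4/(\eta^2k)$.*

*(b) Suppose $k\ge2$, $\beta,\delta\in(0,1/4]$ and $\bar m\le(1-\eta)(k-1)/(e\delta)$. There is an instance on the line with $\mathrm{OPT}_z=0$ for $z=\lfloor\beta n\rfloor$, on which $\rho_{z+\delta n}(S)=0$ has probability at most $\beta+30/(\eta^2(k-1))$.*

*Proof.* The uniform draws miss a set of $xn$ points with probability $\prod_i(1-\alpha_ix)$. For two disjoint sets these events are negatively correlated, since $1-\alpha(x+x')\le(1-\alpha x)(1-\alpha x')$.

(a) Let the optimal clusters have sizes $n_j$ and means $\mu_j$. Let $Z$ be the total size of those missed by the uniform draws. Then
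$$\mathsf EZ\le\sum_jn_je^{-\bar mn_j/n}\le\frac{kn}{e\bar m},\qquad\mathrm{Var}\,Z\le\sum_jn_j^2e^{-\bar mn_j/n}\le k\Big(\frac{2n}{e\bar m}\Big)^2.$$
By Chebyshev's inequality, $Z>\delta n$ has probability at most $4/(\eta^2k)$.

Discard the missed clusters. For every other cluster, use the first uniform draw $c_j$ that lands in it. This point is uniform in its cluster, so the excess cost $\sum_jn_j\|c_j-\mu_j\|^2$ has expectation at most $\mathrm{OPT}_z$. Markov's inequality and (1) finish the proof.

(b) We may assume $K\ge30/\eta^2$. Place $a=\lceil e\delta n/K\rceil$ points at each of $1,\dots,K$. Place one outlier at each of $Q,2Q,\dots,zQ$, and put the remaining points at $0$. Writing $x=a/n$, choose $n$ so large that
$$Ka+z<n,\qquad z>m,\qquad \eta\delta n/4>m,\qquad x\le\eta/4,\qquad\bar mx\le1-3\eta/4.$$
Clearly $\mathrm{OPT}_z=0$.

The first draw is an inlier with probability at least $1-\beta$. In that case every inlier is within $K$ of it, while some undrawn outlier is always at distance at least $Q-K$ from all draws. The probability that any $D^2$ draw is an inlier is then at most $mnK^2/(Q-K)^2$. We make this arbitrarily small by taking $Q$ large.

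Using $\ln(1-y)\ge-y(1+y)$ for $0\le y\le1/2$, each of the $K$ groups is missed by the uniform draws with probability at least
$$e^{-\bar mx(1+x)}\ge e^{-1+\eta/2}\ge(1+\eta/2)/e.$$
The number of missed groups has variance at most $K/4$. So it is at least $(1+\eta/4)K/e$, except with probability $4e^2/(\eta^2K)<30/(\eta^2K)$.

Outside these three bad events, at least $(1+\eta/4)\delta n+z-m>z+\delta n$ points are at positive distance from $S$. □

**Insight.** For large $k$, a mixture with fixed uniform weight $\alpha>0$ has its threshold at $k/(e\alpha\delta)$ draws. Thus the worst-case version of the question in [5] about the best mixture has the answer $\alpha=1$. The threshold for the equal mixture exceeds the optimum $k/(4\delta)$ by the factor $8/e<3$.

### 5.2 Results on relative slack

For $\epsilon,b\in(0,1)$, define $N_C(k,\epsilon,b)$ like $M_C(k,\delta)$, but require the list to serve every budget $z\ge bn$ with slack $\epsilon z$.

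**Theorem 11.** *For $k\ge2$ and every $C\ge1$,*
$$N_C(k,\epsilon,b)\ge\frac{k-1}2\Big(\frac{\ln(1/b)}{2\epsilon}-1\Big).$$
*For $C\ge3000$, we have $N_C(k,\epsilon,b)=(\frac14+o(1))\frac k\epsilon\ln\frac1b$ as $k\to\infty$ and $\epsilon,b\to0$.*

So the $O(k/\epsilon)$ bounds of [7, 9] cannot be attained without information about $z$. As before, the lower bound holds even if all candidates are opened.

*Proof.* *Lower bound.* Let $B=\lceil\ln(1/b)/\ln(1+2\epsilon)\rceil-1$. Apply Lemma 5 with $B+1$ blocks, the last of size $z_B=K\lceil bn/K\rceil$. For $i=B,\dots,1$, put $a_i=\lceil2\epsilon z_i/K\rceil$ and $z_{i-1}=z_i+Ka_i$. As $n\to\infty$, we have $z_0/n\to b(1+2\epsilon)^B<1$, so we may take $|G_0|=n-z_0$.

Lemma 4 with $s=\epsilon z_i$ gives $h_i\ge K/2-|S|/a_i$ for $i\le B$. Summing and letting $n\to\infty$ gives $N_C\ge BK/2$, which implies the stated bound.

*Upper bound.* Let $z_*=\lceil bn\rceil$. A *$\gamma$-grid* is a set of budgets that meets $[z,(1+\gamma)z]$ for every budget $z\ge z_*$. A greedy choice gives one with at most $1+\ln(1/b)/\ln(1+\gamma)$ elements. Put
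$$\eta=2\sqrt{\frac{\ln k}k},\qquad\epsilon'=\frac{(1-\eta)\epsilon}{1+\eta\epsilon},\qquad\kappa=\frac{(1+\sqrt\epsilon)(1+8\eta)k}{4\epsilon'}.$$
Let $S_0$ be the union of the sets $T_{z'}$ over a $\sqrt\epsilon$-grid. It has $O(k\ln(1/b)/\sqrt\epsilon)$ points.

Order $X$ by decreasing distance from $S_0$, and give the $i$-th point $\lceil\kappa n/\max\{i,z_*\}\rceil$ tokens. Add fewer than $n$ tokens to make the total divisible by $n$. Algorithm 1 with $L=n$ then returns a set $S$ of at most $\kappa(1+\ln(1/b))+2$ points.

Fix a budget $z\ge z_*$, with optimal clusters $A_j$ and means $\mu_j$. Choose a grid budget $z'\in[z,(1+\sqrt\epsilon)z]$, and let $V$ consist of the first $z'$ points. Then
$$\phi_{X\setminus V}(S_0)\le\rho_{z'}(T_{z'})\le2\,\mathrm{OPT}_z.$$
Put $I_j=A_j\cap V$ and $O_j=A_j\setminus V$.

Lemma 9 applies to the sets $I_j$, with $u\le z'/\kappa$ and $\sigma\le\mathrm{OPT}_z$. With probability at least $1-2/k$, it gives $J$ and centers $c_j$ with $\sum_{j\notin J}|I_j|\le\epsilon'z$. Let $c_j'$ be the point of $S_0$ nearest to $\mu_j$. Summing the inequality $\|c-\mu\|^2\le2\|c-x\|^2+2\|x-\mu\|^2$ over the relevant points $x$ gives
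$$\sum_{j\in J}|I_j|\|c_j-\mu_j\|^2\le726\,\mathrm{OPT}_z,\qquad\sum_j|O_j|\|c_j'-\mu_j\|^2\le6\,\mathrm{OPT}_z.$$

Retain all of $A_j$ if $j\in J$, and only $O_j$ otherwise. Use the center $c_j$ if $j\in J$ and $|I_j|>|O_j|$, and use $c_j'$ otherwise. Each retained set is at most twice as large as the part that supplied its center. The total cost is therefore at most $(2+4(726+6))\mathrm{OPT}_z\le3000\,\mathrm{OPT}_z$. So $S\cup S_0$ serves $z$ with slack $\epsilon'z$.

Finally, take an $\eta\epsilon$-grid, and add $T_{z''}$ for each of its budgets $z''$ that is not served with slack $\epsilon'z''$. This adds $O(\sqrt k\ln(1/b)/\epsilon)$ points in expectation. Every budget $z\ge z_*$ is now served with slack $\eta\epsilon z+\epsilon'(1+\eta\epsilon)z=\epsilon z$. The expected total size is $(\frac14+o(1))\frac k\epsilon\ln\frac1b$. □

### 5.3 Results on bounded spread

The *spread* of a set of distinct points is the ratio of its largest to its smallest pairwise distance. The instance of Theorem 1 has spread at least exponential in $1/\delta$. The next theorem shows that exponential spread is necessary.

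**Theorem 12.** *Let $k\ge2$, $0<\delta\le1/2$, $C\ge4$ and $\Delta\ge2C^2$. Restricted to sets of distinct points with spread at most $\Delta$, in arbitrary dimension, $M_C(k,\delta)$ becomes*
$$\Theta\Big(k\min\Big\{\frac1\delta,\frac{\log\Delta}{\log C}\Big\}\Big).$$

*Proof.* *Upper bound.* By (2), it suffices to prove the bound $O(k\log\Delta/\log C)$. Assume $n>k$, and scale the smallest distance to 1. For $z<n-k$, let
$$v_z=\frac{\rho_z(T_z)}{n-z-k}\in[1,\Delta^2].$$
Classify these budgets by $\lfloor\log_{C/2}v_z\rfloor$, and include $T_z$ for the smallest $z$ in each class. There are $O(\log\Delta/\log C)$ classes.

Discarding the farthest points cannot raise the average cost of the non-center points. So, for $z'\ge z$ in the same class,
$$\rho_{z'}(T_z)\le(n-z'-k)v_z\le\frac C2\,\rho_{z'}(T_{z'})\le C\cdot\mathrm{OPT}_{z'}.$$
Budgets $z\ge n-k$ are served by $T_0$ at zero cost.

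*Lower bound.* Let $Q=C^2$ and
$$B=\min\{\lfloor1/(2\delta)\rfloor,\lfloor\log_Q(\Delta/2)\rfloor\}\ge1.$$
Take $G_0=\emptyset$, $a=2B$ and $g=Ka$. Using orthonormal vectors $e_{ij}$ and $e_{ijt}$, let group $j$ of block $i$ be
$$\{Q^{i+1}e_{ij}+Q^ie_{ijt}\ :\ 1\le t\le a\}.$$
This instance is layered with $D_i=Q^{i+1}$, and its spread is at most $2Q^B\le\Delta$.

The centers $0$ and $Q^{i+1}e_{ij}$, for $j\le K$, show that
$$\mathrm{OPT}_{z_i}\le gQ^{2i}+g\sum_{1\le l<i}(Q^{2l+2}+Q^{2l})\le3gQ^{2i}.$$
Thus $f_i\le12Cg/Q^2\le g/4$. Also $\delta n=\delta Bg\le g/2$. Lemma 4 gives $h_i\ge K/4-|S|/a$, and summing over $i$ yields $|S|\ge BK/6$. □

### 5.4 Results on a single center

The layered construction needs a spare center for the earlier blocks. Without one, the answer is quadratically smaller.

**Theorem 13.** *For $C\ge26$, we have $\sqrt{2/\delta}-2\le M_C(1,\delta)\le2/\sqrt\delta+1$.*

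*Proof.* *Lower bound.* Let $B=\lfloor\sqrt{2/\delta}\rfloor-1$, and assume $B\ge1$. Since $\delta B(B+1)/2<1$, we can choose $a$ so that $n=aB(B+1)/2$ satisfies $a-\delta n>1$. With $Q=5\sqrt{Cn^3}$, let $X$ consist of the groups
$$A_i=\{iQ^{B+2}+tQ^i\ :\ 0\le t<ia\},\qquad1\le i\le B.$$
Different groups are at distance at least $Q^{B+1}$.

For the budget $n-ia$, the optimum is at most $n^3Q^{2i}$. A center serving this budget retains more than $(i-1)a+1$ points, all within $Q^{i+1}/5$ of it. These points lie in one group. Earlier groups are too small, and a later group contributes at most one point. So the center is within $Q^{i+1}/5$ of $A_i$, and the $B$ budgets need $B$ different centers.

*Upper bound.* Let $v(N)=\mathrm{OPT}_{n-N}$ be the optimal cost of $N$ inliers. Start with an empty list and scan $N=1,\dots,n$. Suppose that, for the $t$-th time, the list fails to serve $n-N$ with factor 26 and slack $\delta n$. Put $\tau_t=v(N)$, and let $N_t$ be the largest count with $v(N_t)\le2\tau_t$. Let $Y_t$ be an optimal set of $N_t$ inliers, with mean $\mu_t$. Add to the list a point $y_t\in Y_t$ with $\phi_{Y_t}(\{y_t\})\le4\tau_t$.

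The new point serves every count from $N$ to $N_t+\delta n$. Hence the final list serves all budgets. It also follows that $N_{t+1}>N_t+\delta n$ and $\tau_{t+1}>2\tau_t$.

Suppose at least half of $Y_t$ lies in $\bigcup_{s<t}Y_s$, and let $y$ be the earlier list point nearest to $\mu_t$. Each $x\in Y_t\cap Y_s$ satisfies $\|y-\mu_t\|^2\le2\|x-\mu_t\|^2+2\|x-y_s\|^2$. Summing over the shared points,
$$\frac{N_t}2\|y-\mu_t\|^2\le4\tau_t+8\sum_{s<t}\tau_s\le12\tau_t.$$
By (1), $\phi_{Y_t}(\{y\})\le26\tau_t$, which contradicts the $t$-th failure.

So each $Y_t$ contains more than $N_t/2$ new points. If the final list has $r$ points, then $n\ge\sum_tN_t/2>\delta n\,r(r-1)/4$. This gives $r\le2/\sqrt\delta+1$. □

## 6 Conclusion and open questions

For $k\ge2$, no seeding that ignores the outlier fraction can improve the order of the $O(k/\delta)$ bound of robust $k$-means++. To serve all budgets with a large enough constant factor, the optimal leading constant is $1/4$ as $k\to\infty$ and $\delta\to0$. Independent uniform sampling has its threshold at $1/e$. Shorter lists exist when $k=1$ or when the spread is subexponential in $1/\delta$.

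Three questions remain.

- Our factor 362 is much larger than the factors in Theorem 10. Can the constant $1/4$ be attained with a factor close to 2?
- Algorithm 1 is polynomial, but far slower than the mixture seeding. Can its guarantee be obtained in $O(ndm)$ time?
- For fixed $k\ge2$, our bounds on $\delta M_C(k,\delta)$ differ by $O(\sqrt{k\log k})$ as $\delta\to0$. What is the exact asymptotic value?
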